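# Quadratic Stabilization of Jump Linear Systems under $\ell_1$ Ambiguity: Polynomial-Size LMIs for Any Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a feedback gain and a common quadratic Lyapunov function for an i.i.d. jump linear system whose mode distribution lies in an $\ell_1$ ball around the empirical one. The exact condition consists of one linear matrix inequality (LMI) per vertex of the ball, and there may be exponentially many. For every fixed $\delta>0$, we replace it by an explicit sufficient LMI that loses at most a factor $1+\delta$ in the certified mean-square rate. Its size is polynomial in the system dimensions, the number of modes and the sample size. For a fixed rational radius, the degree of the polynomial is $O(\delta^{-2}\log^2(1/\delta))$, and under the gap exponential time hypothesis no approximation algorithm improves this exponent by more than logarithmic factors. The construction extends to $\phi$-divergence balls of fixed radius when $\phi$ grows at most linearly. We also show that the relaxation of Schuurmans, Sopasakis and Patrinos loses at most a factor $4/3$, and that this constant is sharp. Without a common Lyapunov function, the worst-case rate is NP-hard to approximate within any constant.

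## I. Introduction

### A. Background and motivation

When the mode probabilities of a jump linear system are known only through a finite sample, a controller can be made safe by requiring stability throughout a confidence region, called the *ambiguity set*. Schuurmans, Sopasakis and Patrinos [1] developed this idea for $\ell_1$ balls, and based their design on a Lyapunov inequality that must hold for every distribution in the ball. Inequalities of the same form serve as terminal conditions in risk-averse and learning-based predictive control [2], [3].

The obstacle is computational. The inequality amounts to one LMI per vertex of the ball, which in the experiments of [1] became unusable beyond seven modes. That paper therefore proposes a small sufficient LMI, obtained by restricting a dual multiplier to be quadratic. Its authors found no system on which this restriction destroys feasibility, but they give no bound on the loss. This leaves open how much of the exact condition can be retained at polynomial cost.

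General results on robust LMIs do not answer this question. The matrix cube theorem [4] loses a factor in the uncertainty level that grows with the rank of the perturbations. Sum-of-squares hierarchies [5] converge, but come with no polynomial size bound at a prescribed accuracy. The closest quantitative results concern bilinear problems in quantum information, for which semidefinite hierarchies [6] and covering nets [7] give quasi-polynomial algorithms. With $k$ modes and $n$ states, the covering method checks a given Lyapunov function in time $k^{O(\log n)}$ at fixed radius and accuracy.

We build on exhaustive sampling along expander walks, introduced for dense combinatorial problems in [8] and used for quantum Hamiltonians in [9], and on the matrix expander Chernoff bound [10]. The additional ingredient is a law of large numbers for expander walks that holds uniformly over nonlinear functions of quadratic forms. It turns subsampling into a single LMI in which the gain and the Lyapunov matrix remain variables.

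### B. Main contributions

Firstly, for any fixed $\delta>0$, we construct a polynomial-size LMI that implies the exact condition and loses at most a factor $1+\delta$ in rate (Theorem 6). The size is polynomial uniformly in the radius (Corollary 7). At fixed radius, the result extends to likelihood, Hellinger and other divergence balls of linear growth (Theorem 8).

Secondly, we show that the relaxation of [1] loses at most the factor $4/(4-2r+r^2)\le4/3$ at radius $r$, and that this is sharp for every rational $r\in(0,2)$ (Theorem 4 and Proposition 9). It can fail on a system with two states and four modes for which the exact condition is feasible.

Thirdly, we establish the limits of such results. At any fixed rational radius, the exact rate is NP-hard to compute. Under the gap exponential time hypothesis (Gap-ETH), our exponent is optimal up to logarithmic factors among all algorithms (Theorem 10). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time approximation scheme exists for bounded-density ambiguity sets, or without a common Lyapunov function (Proposition 11).

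### C. Notation

We write $[k]=\{1,\dots,k\}$, $\Delta_k$ for the probability simplex, $e_j$ for the coordinate vectors and $(y)_+=\max\{y,0\}$. The norm $\|\cdot\|$ is Euclidean or spectral, $\rho$ is the spectral radius, and $\sigma_{\mathcal A}(v)=\max_{\mu\in\mathcal A}\mu^\top v$. The symbols $C,C',C_0,C_1,\dots$ denote absolute constants.

## II. Problem statement

### A. The distributionally robust Lyapunov condition

Consider the system
$$x_{t+1}=A_{w_t}x_t+B_{w_t}u_t,\qquad x_t\in\mathbb R^n,$$
where the modes $w_t\in[k]$ are i.i.d. with unknown distribution $p$. We are given a sample $\hat w_1,\dots,\hat w_N$ with empirical distribution $\hat p$. Unless stated otherwise, the ambiguity set $\mathcal A$ is
$$\mathcal A_r=\{\mu\in\Delta_k:\|\mu-\hat p\|_1\le r\},\qquad 0<r<2,$$
and we put $\epsilon=r/2$.

For a gain $K$ and a matrix $P\succ0$, let $\bar A_i=A_i+B_iK$, $V_i=\bar A_i^\top P\bar A_i$ and $v_i(x)=x^\top V_ix$. The *certified rate* is
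$$\gamma(K,P)=\max_{x^\top Px=1}\sigma_{\mathcal A}(v(x)).\tag{1}$$
This is the least $\gamma$ for which $\sum_i\mu_iV_i\preceq\gamma P$ for all $\mu\in\mathcal A$. We denote its infimum over $(K,P)$ by $\gamma^\star$.

The design condition of [1] is $\gamma(K,P)<1$. If $p\in\mathcal A$, it implies mean-square stability under $u_t=Kx_t$, since
$$\mathbb E[x_t^\top Px_t]\le\gamma(K,P)^t\,x_0^\top Px_0 .$$

**Definition (Tightness).** Consider an LMI with a parameter $\gamma>0$, in variables $W\succ0$, $Y$ and auxiliary variables. It is *$c$-tight* if the following hold for all $(K,P)$, with $W=P^{-1}$ and $Y=KW$:

1. if $(W,Y)$ extends to a solution, then $\gamma(K,P)\le\gamma$;
2. if $c\,\gamma(K,P)\le\gamma$, then $(W,Y)$ extends to a solution.

*Remark.* The first property preserves statistical safety. If $p\in\mathcal A$ with probability at least $1-\alpha$, then with that probability every solution with $\gamma<1$ gives a mean-square stabilizing gain.

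### B. The support function

For $q\in\Delta_k$, $v\in\mathbb R^k_+$ and $m\in[0,1]$, define
$$
\begin{aligned}
\Phi_q(m;v)&=\max\Big\{\sum_iq_is_iv_i:\ s\in[0,1]^k,\ \sum_iq_is_i=m\Big\}\\
&=\min_{\eta\in\mathbb R}\Big\{m\eta+\sum_iq_i(v_i-\eta)_+\Big\}.
\end{aligned}\tag{2}
$$
The second equality is linear programming duality. The function $\Phi_q(\cdot\,;v)$ is $\|v\|_\infty$-Lipschitz. The following formula is known; see, e.g., [11].

**Lemma 1.** For $v\in\mathbb R^k_+$,
$$\sigma_{\mathcal A_r}(v)=\epsilon\|v\|_\infty+\Phi_{\hat p}(1-\epsilon;v).$$

*Proof.* We have $\|\mu-\hat p\|_1=2-2\sum_i\min\{\mu_i,\hat p_i\}$. Hence $\mu\in\mathcal A_r$ exactly when $\mu_i=s_i\hat p_i+\epsilon\mu_i'$ for some $\mu'\in\Delta_k$ and $s\in[0,1]^k$ with $\sum_i\hat p_is_i=1-\epsilon$. Maximize over $s$ and $\mu'$ separately. ∎

## III. Subsampling bounds

We approximate $\hat p$ by subsamples of length $L$ of order $\log n$. There are $N^L$ such subsamples, which is too many, so we keep only those produced by walks on a sparse graph.

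### A. Expander walks

For every $N$, the Margulis–Gabber–Galil graph is an explicit 8-regular multigraph on $\mathbb Z_N^2$. The nontrivial eigenvalues of its transition matrix have modulus at most $5\sqrt2/8<0.9$ [12, Thm. 8.2].

Identify $\mathbb Z_N$ with $[N]$ and label vertex $(a,a')$ with the mode $\hat w_a$. Let $\Omega$ be the set of all $N^28^{L-1}$ walks with $L$ vertices. For $\omega\in\Omega$, let $\omega_1,\dots,\omega_L$ be the labels visited and $p^\omega$ their empirical distribution. We write $\mathbb E_\omega$ for the uniform average over $\Omega$, under which each $\omega_l$ has distribution $\hat p$.

For a function $f$ on $[k]$ and a vector $v\in\mathbb R^k_+$, define
$$\mathcal E_\omega[f]=\frac1L\sum_{l=1}^Lf_{\omega_l}-\sum_i\hat p_if_i,\qquad d_\omega(v)=\sup_{\eta\in\mathbb R}\big|\mathcal E_\omega[(v-\eta)_+]\big|.$$
The function $d_\omega$ is positively homogeneous, and (2) gives
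$$|\Phi_{p^\omega}(m;v)-\Phi_{\hat p}(m;v)|\le d_\omega(v)\qquad\text{for all }m\in[0,1].\tag{3}$$

**Lemma 2** ([10, Thm. 4.1], specialized to this graph). Let $f_1,\dots,f_k$ be Hermitian $d\times d$ matrices with $\|f_i\|\le1$ and $\sum_i\hat p_if_i=0$. For $0<t<1$,
$$\mathbb P_\omega\big[\|\mathcal E_\omega[f]\|\ge t\big]\le2d^2e^{-t^2L/800}.$$

For arbitrary complex $d\times d$ matrices $f_i$, we center them, separate their Hermitian and skew-Hermitian parts, and integrate this tail bound. This gives
$$\mathbb E_\omega\|\mathcal E_\omega[f]\|\le C_0\sqrt{\log(2d)/L}\ \max_i\|f_i\|.\tag{4}$$

### B. A uniform bound for quadratic forms

Inequality (4) controls linear statistics, whereas $d_\omega$ is nonlinear. For independent samples one would use symmetrization and contraction. For walks, we instead express the nonlinearity through tensor powers.

**Theorem 3 (Subsampling error).**

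(a) For every $v\in\mathbb R^k_+$, we have $\mathbb E_\omega d_\omega(v)\le3\|v\|_\infty/\sqrt L$.

(b) Let $0\preceq S_i\preceq I_n$ for $i\in[k]$, and suppose that $\tau:=\sqrt{\log(2n)/L}\le1$. Then
$$\mathbb E_\omega\sup_{\|z\|=1}d_\omega\big((z^\top S_iz)_{i\in[k]}\big)\le C_1\,\tau\log(e/\tau).$$

*Proof.* (a) Since $(v_i-\eta)_+=\int_\eta^\infty\mathbf 1\{v_i>y\}\,dy$,
$$d_\omega(v)\le\int_0^{\|v\|_\infty}\big|\mathcal E_\omega[\mathbf 1\{v>y\}]\big|\,dy .$$
Along the walk, the covariance of an indicator at lag $j$ has modulus at most $0.9^j/4$. The integrand therefore has mean square at most $19/(4L)$, which proves (a).

(b) For $v\in[0,1]^k$, it suffices to consider $\eta\in[0,1]$. On $[-1,1]$ we have the Fourier expansion
$$(y)_+=\frac y2+\frac14-\frac2{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jy)}{j^2}.$$
Substituting $y=v_i-\eta$, and noting that $\mathcal E_\omega$ annihilates constants, we obtain
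$$d_\omega(v)\le\tfrac12|\mathcal E_\omega[v]|+\sum_{j\ge1}j^{-2}\big|\mathcal E_\omega[e^{\mathrm i\pi jv}]\big|.\tag{5}$$

Now let $v_i=z^\top S_iz$ with $\|z\|=1$. The first term is at most $\|\mathcal E_\omega[S]\|$, whose mean is at most $C_0\tau$.

For the other terms, fix $\xi>0$ and let $m$ be Poisson with mean $\xi^2$. The identity $\mathbb E_m(1+y)^m=e^{\xi^2y}$ gives
$$e^{\mathrm i\xi v_i}=\mathbb E_m(1+\mathrm iv_i/\xi)^m=\mathbb E_m\Big[(z^{\otimes m})^\top(I+\mathrm iS_i/\xi)^{\otimes m}z^{\otimes m}\Big].$$
The matrix $(I+\mathrm iS_i/\xi)^{\otimes m}$ does not depend on $z$. It has order $n^m$ and norm at most $(1+\xi^{-2})^{m/2}$. The term $m=0$ is constant, and $\log(2n^m)\le m\log(2n)$ for $m\ge1$. By (4) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbb E_\omega\sup_z\big|\mathcal E_\omega[e^{\mathrm i\xi v}]\big|
&\le C_0\tau\,\mathbb E_m\big[\sqrt m\,(1+\xi^{-2})^{m/2}\big]\\
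&\le C_0\tau\sqrt{\mathbb E_m[m]\;\mathbb E_m(1+\xi^{-2})^m}=C_0\sqrt e\,\xi\tau .
\end{aligned}
$$
The left-hand side is also at most 2. In (5), use the first estimate for $j\le1/\tau$ and the second for $j>1/\tau$. These two ranges contribute $O(\tau\log(e/\tau))$ and $O(\tau)$, respectively. ∎

## IV. Design of distributionally robust controllers

### A. Quadratic multipliers

With a rate $\gamma$ in place of the stage cost, the relaxation of [1] asks for symmetric matrices $H_1,\dots,H_k$ such that
$$V_i-H_i\pm rH_j+\sum_l\hat p_lH_l\preceq\gamma P,\qquad i,j\in[k].\tag{6}$$
Congruence with $W$ and a Schur complement turn (6) into $2k^2$ LMIs in $W$, $Y$ and the matrices $WH_iW$. By scaling, the version in [1] with a positive definite stage cost is feasible exactly when (6) is feasible for some $\gamma<1$.

**Theorem 4.** Condition (6) is $\kappa$-tight, where
$$\kappa=\frac1{\epsilon+(1-\epsilon)^2}=\frac4{4-2r+r^2}\le\min\Big\{\frac43,\,1+\frac r2\Big\}.$$

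*Proof.* Sufficiency is due to [1]. With $z_i=x^\top H_ix$, every $\mu\in\mathcal A_r$ satisfies
$$\mu^\top v(x)\le\max_i\{v_i(x)-z_i\}+r\|z\|_\infty+\hat p^\top z,$$
and (6) bounds the right-hand side by $\gamma\,x^\top Px$.

Conversely, let $\bar V=\sum_i\hat p_iV_i$ and define $G$ by
$$(1-\epsilon)\bar V+\epsilon G=\gamma(K,P)P.$$
Since $(1-\epsilon)\hat p+\epsilon e_j\in\mathcal A_r$, we have $0\preceq V_j\preceq G$ for every $j$. In particular, $\pm(V_j-G/2)\preceq G/2$.

Put $a=(1-\epsilon)\kappa\in[0,1]$ and $H_i=a(V_i-G/2)$. The left-hand side of (6) is then
$$(1-a)V_i+a\bar V\pm2\epsilon a(V_j-G/2)\ \preceq\ a\bar V+(1-a+\epsilon a)G.$$
Since $1-a+\epsilon a=\epsilon\kappa$, the last expression equals $\kappa\,\gamma(K,P)P$.

The two bounds on $\kappa$ follow from $1-\epsilon+\epsilon^2\ge3/4$ and $(1+\epsilon)(1-\epsilon+\epsilon^2)=1+\epsilon^3$. ∎

### B. An LMI of any prescribed accuracy

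To go below $\kappa$, we enumerate vertices on each subsample and average the resulting matrix bounds. Let $\mathcal N\subset\mathbb R_+^{1+L}$ be a finite nonempty set of weight vectors $\nu=(\nu_0,\dots,\nu_L)$, and let $\beta\ge0$. With symmetric auxiliary variables $U_j$ and $Z_\omega$, consider
$$\begin{bmatrix}U_j&(A_jW+B_jY)^\top\\A_jW+B_jY&W\end{bmatrix}\succeq0,\tag{7a}$$
$$\nu_0U_j+\sum_{l=1}^L\nu_lU_{\omega_l}\preceq Z_\omega,\tag{7b}$$
$$\mathbb E_\omega Z_\omega+\beta U_j\preceq\gamma W,\tag{7c}$$
for all $j\in[k]$, $\omega\in\Omega$ and $\nu\in\mathcal N$. All walks are included, so the construction is deterministic. Write
$$\sigma_\omega(v)=\max_{\nu\in\mathcal N}\Big\{\nu_0\|v\|_\infty+\sum_l\nu_lv_{\omega_l}\Big\}.$$

**Proposition 5.** Let $\mathcal A\subseteq\Delta_k$ be nonempty and compact, and let $L\ge\log(2n)$. Suppose that constants $\epsilon,M,\theta>0$ satisfy
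$$\sigma_{\mathcal A}(v)\ge\epsilon\|v\|_\infty,\tag{8a}$$
$$|\sigma_\omega(v)-\sigma_{\mathcal A}(v)|\le Md_\omega(v)+\theta\|v\|_\infty\tag{8b}$$
for all $v\in\mathbb R^k_+$ and $\omega\in\Omega$. Then (7), with $\beta=\theta+3M/\sqrt L$, is $c$-tight for
$$c=1+\frac{C_1M\tau\log(e/\tau)+\theta+\beta}{\epsilon}.$$

*Proof.* Suppose that (7) holds. Fix $y\in\mathbb R^n$ and set $x=Wy$ and $\tilde v_i=y^\top U_iy$. By (7a), $U_i\succeq WV_iW$, so $\tilde v\ge v(x)\ge0$. Choose $j$ with $\tilde v_j=\|\tilde v\|_\infty$. Applying (8b), Theorem 3(a), (7b) and (7c) gives
$$\sigma_{\mathcal A}(v(x))\le\sigma_{\mathcal A}(\tilde v)\le\mathbb E_\omega\sigma_\omega(\tilde v)+\beta\tilde v_j\le y^\top(\mathbb E_\omega Z_\omega+\beta U_j)y\le\gamma\,x^\top Px .$$
Hence $\gamma(K,P)\le\gamma$.

Conversely, suppose that $\gamma(K,P)\le\gamma_0:=\gamma/c$. By (8a),
$$V_j\preceq(\gamma_0/\epsilon)P\qquad\text{for all }j.\tag{9}$$
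Thus $S_j=(\epsilon/\gamma_0)W^{1/2}V_jW^{1/2}$ satisfies $0\preceq S_j\preceq I$. Let $d^\star_\omega$ be the supremum in Theorem 3(b) for these matrices.

If $x^\top Px=1$, then $z=P^{1/2}x$ is a unit vector and $v_i(x)=(\gamma_0/\epsilon)z^\top S_iz$. By (8b),
$$\sigma_\omega(v(x))\le\lambda_\omega:=\gamma_0+(\gamma_0/\epsilon)(Md_\omega^\star+\theta).$$
Consequently $\nu_0V_j+\sum_l\nu_lV_{\omega_l}\preceq\lambda_\omega P$ for all $j$ and $\nu$. The choice $U_j=WV_jW$, $Z_\omega=\lambda_\omega W$ therefore satisfies (7a) and (7b). Finally, (9) and Theorem 3(b) give
$$\mathbb E_\omega Z_\omega+\beta U_j\preceq(\mathbb E_\omega\lambda_\omega+\beta\gamma_0/\epsilon)W\preceq c\gamma_0W=\gamma W.\qquad∎$$

No bound on the system matrices is assumed. The boundedness needed for concentration is (9), and it follows from the robust inequality itself.

For the $\ell_1$ ball, take
$$\mathcal N=\big\{(\epsilon,\mathbf 1_J/L):J\subseteq[L],\ |J|=\lceil(1-\epsilon)L\rceil\big\},\qquad\beta=4/\sqrt L.\tag{10}$$

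**Theorem 6 (Polynomial-size LMI).** Let $0<r<2$ and $0<\delta\le1/2$, and put
$$\chi=(r\delta)^{-2}\log^2\big(e/(r\delta)\big).$$
Let $L$ be the least perfect square that is at least $C\chi\log(2n)$, for a sufficiently large $C$. Then (7) with (10) is $(1+\delta)$-tight for $\mathcal A_r$. It has at most $kN^2(2n)^{C'\chi}$ blocks, each of order at most $2n$.

*Proof.* Lemma 1 gives (8a). By (10),
$$\sigma_\omega(v)=\epsilon\|v\|_\infty+\Phi_{p^\omega}\big(\lceil(1-\epsilon)L\rceil/L;\,v\big).$$
Lemma 1, inequality (3) and the Lipschitz property of $\Phi$ then give (8b) with $M=1$ and $\theta=1/\sqrt L$.

Proposition 5 now yields $c\le1+C_2\tau\log(e/\tau)/r$. Our choice of $L$ gives
$$\tau\le\frac{r\delta}{\sqrt C\,\log(e/(r\delta))},\qquad\text{and hence}\qquad\tau\log(e/\tau)\le\frac{2+\log\sqrt C}{\sqrt C}\,r\delta .$$
So $c\le1+\delta$ when $C$ is large. Including $W\succ0$, the number of blocks is at most $kN^28^{L-1}2^L+2k+1\le kN^216^L$. ∎

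**Corollary 7.** For $0<\delta\le1/2$ and every $r\in(0,2)$, there is an explicit $(1+\delta)$-tight LMI with at most
$$k^2N^2(2n)^{C_3\delta^{-4}\log^2(e/\delta)}$$
blocks of order at most $2n$.

*Proof.* Use Theorem 4 if $r\le2\delta$, and Theorem 6 otherwise. ∎

*Remark (Computation).* Under the hypotheses of Theorem 6, the proof of Proposition 5 shows that
$$\mathbb E_\omega\max_{j,\nu}\lambda_{\max}\Big(P^{-1}\big(\nu_0V_j+\textstyle\sum_l\nu_lV_{\omega_l}\big)\Big)+\beta\max_j\lambda_{\max}(P^{-1}V_j)$$
lies between $\gamma(K,P)$ and $(1+\delta)\gamma(K,P)$. For fixed $r$, this is a deterministic polynomial-time approximation scheme for the rate of a given pair. Synthesis proceeds by bisection on $\gamma$ in (7). As for any semidefinite program, its bit complexity also depends on the logarithms of a bound on the variables and of the feasibility margin.

*Remark (Other inequalities).* The argument for (7b)–(7c) applies to any requirement that $\sum_i\mu_iU_i\preceq\gamma W$ for all $\mu\in\mathcal A$, where $U_i\succeq0$ and $W\succ0$. It therefore covers a positive semidefinite stage cost added to every $V_i$. It also covers, row by row, the coupled Lyapunov inequalities of a Markov jump system with one ambiguity set per transition row.

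### C. Divergence balls

Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite on $(0,\infty)$, with $\phi(1)=0$. Assume that
$$\phi_\infty:=\lim_{s\to\infty}\phi(s)/s<\infty.$$
For $\varrho>0$, consider
$$\mathcal A=\Big\{\mu\in\Delta_k:\sum_{\hat p_i>0}\hat p_i\phi(\mu_i/\hat p_i)+\phi_\infty\sum_{\hat p_i=0}\mu_i\le\varrho\Big\}.\tag{11}$$
The growth condition means that the ball can assign mass to unobserved modes [13]. Examples are the likelihood ball, $\phi(s)=s-1-\log s$; the Hellinger ball, $\phi(s)=(\sqrt s-1)^2$; and Neyman's $\chi^2$ ball, $\phi(s)=(s-1)^2/s$.

**Theorem 8.** Fix such a $\phi$, a radius $\varrho>0$ and $\delta\in(0,1]$. For suitable $L$, $\mathcal N$ and $\beta$, the LMI (7) is $(1+\delta)$-tight for (11). It has at most $kN^2(2n)^{O(1)}$ blocks, where the exponent depends only on $(\phi,\varrho,\delta)$.

*Proof.* The function $\psi(s)=\phi(s)+\phi_\infty(1-s)$ is convex and nonincreasing, vanishes at 1, and has slope tending to zero at infinity. Choose, in this order:

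- $\epsilon\in(0,1)$ with $\psi(1-\epsilon)\le\varrho$, and $\theta=\epsilon\delta/4$;
- an integer $M\ge1$ with $\psi(M)-\psi(s)\le\theta\varrho s$ for all $s\ge M$;
- a step $h\le\epsilon\theta/2$ with $1/h$ an integer.

Fix $v\in\mathbb R^k_+$ and put $b=\|v\|_\infty$. Call a random variable $s\ge0$ *admissible* if $\mathbb Es\le1$ and $\mathbb E\psi(s)\le\varrho$. Then
$$\sigma_{\mathcal A}(v)=\sup_s\ \big\{b-\mathbb E[s(b-v_w)]\big\},\tag{12}$$
where $s$ is admissible and jointly distributed with $w\sim\hat p$.

To see this, note that by Jensen's inequality $s$ may be taken to be a function of $w$. Every $\mu\in\mathcal A$ gives the admissible function $s_i=\mu_i/\hat p_i$ on the support of $\hat p$, whose objective is at least $\mu^\top v$. Conversely, given $s$, place the missing mass $1-\mathbb Es$ on a maximizer of $v$. Since $\psi$ is nonincreasing, the resulting distribution lies in $\mathcal A$. This proves (12), and taking $s\equiv1-\epsilon$ proves (8a).

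*Truncation.* Let $R(q)$ be the supremum in (12) with $w\sim q$ and the additional constraint $s\le M$. If $s$ is admissible, then so is $s'=(1-\theta)\min\{s,M\}+\theta$, because
$$\mathbb E\psi(s')\le(1-\theta)(1+\theta)\varrho\le\varrho .$$
As $s'\le\min\{M,s+\theta\}$, it follows that
$$R(\hat p)\le\sigma_{\mathcal A}(v)\le R(\hat p)+\theta b.\tag{13}$$

*Subsampling.* Admissibility depends only on the law of $s$. For a fixed law on $[0,M]$, the comonotone coupling maximizes $\mathbb E[sv_w]$, with value $\int_0^M\Phi_q(\mathbb P[s>y];v)\,dy$. By (3),
$$|R(p^\omega)-R(\hat p)|\le Md_\omega(v).\tag{14}$$

*Discretization.* Let a bar denote an average over $l\in[L]$, and set
$$\mathcal N=\Big\{(1+h-\bar s,\ s/L):\ s\in\{0,h,\dots,M\}^L,\ \bar s\le1+h,\ \overline{\psi(s)}\le\varrho\Big\}.$$
Then $\sigma_\omega(v)$ equals $hb$ plus the maximum of $b-\frac1L\sum_ls_l(b-v_{\omega_l})$ over these $s$.

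Rounding an admissible $s\in[0,M]^L$ up to the grid gives one of these vectors and lowers that objective by at most $hb$. Conversely, for any of these vectors, $(1-h/\epsilon)s+(h/\epsilon)(1-\epsilon)$ is admissible, is at most $M$, and is at most $s+h/\epsilon$. Since $h+h/\epsilon\le\theta$,
$$R(p^\omega)\le\sigma_\omega(v)\le R(p^\omega)+\theta b.\tag{15}$$

Inequalities (13)–(15) give (8b). Since $2\theta/\epsilon=\delta/2$, Proposition 5 gives $c\le1+\delta$ once $L$ is a sufficiently large multiple of $\log(2n)$, depending on $(\phi,\varrho,\delta)$. Finally, $|\mathcal N|\le(1+M/h)^L$. ∎

## V. Examples and lower bounds

### A. Approximation quality of quadratic multipliers

The next construction uses random orthogonal conjugates, as do the extremal examples for the matrix cube theorem [14].

**Proposition 9.** Let $r\in(0,2)$ be rational and $\zeta>0$. There are a system and a sample with $\gamma^\star\le1/\kappa+\zeta$ for which (6) has no solution with $P\succ0$ and $\gamma<1$.

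*Proof.* Write $\epsilon=a/d$ with positive integers $a<d$. For $f\in[F]$, let $I=\sum_{c\in\mathbb Z_d}E_{f,c}$ be a decomposition of $\mathbb R^n$ into mutually orthogonal projectors of rank $n/d$. The modes are the projectors
$$A_{f,c}=I-E_{f,c+1}-\dots-E_{f,c+a},$$
with zero input matrices and uniform $\hat p$.

Suppose that (6) holds, and fix $E=E_{f,c}$. In family $f$, there are $d-a$ modes $i$ with $A_iE=E$ and $a$ modes $j$ with $A_jE=0$. Averaging the inequalities with indices $(i,i,+)$ and $(i,j,-)$ gives
$$V_i-(1-\epsilon)H_i-\epsilon H_j+\bar H\preceq\gamma P,\qquad\bar H=\sum_l\hat p_lH_l .$$
Averaged over these $i$ and $j$, the matrix $(1-\epsilon)H_i+\epsilon H_j$ becomes the mean $\bar H_f$ of the multipliers in family $f$. Also, $\operatorname{tr}(EV_i)=\operatorname{tr}(EP)$. Hence
$$\operatorname{tr}\big(E(P-\bar H_f+\bar H)\big)\le\gamma\operatorname{tr}(EP).$$
Summing over $c$ and averaging over $f$ gives $\gamma\ge1$.

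On the other hand, Lemma 1 gives
$$\gamma(0,I)\le\epsilon+(1-\epsilon)^2+\max_{\|x\|=1}\sum_i\hat p_i\,|x^\top A_ix-(1-\epsilon)|.$$
Choose the decompositions independently and uniformly at random. Each $x^\top A_ix$ then has a beta distribution with mean $1-\epsilon$ and variance $2\epsilon(1-\epsilon)/(n+2)\le1/n$. The summands are uniformly Lipschitz in $x$. Thus, for fixed $n$ and $F\to\infty$, the last sum converges almost surely, uniformly on the sphere, to a number at most $n^{-1/2}$. Take $n$ large and then $F$ large. ∎

*Example.* Let $r=1$, let $\hat p$ be uniform, and take $B_i=0$ and
$$A_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad A_2=I-A_1,\quad A_3=\tfrac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad A_4=I-A_3 .$$
By the preceding proof, (6) cannot certify stability. For $P=I$ and a unit vector $x$, however, the four values $v_i(x)$ are $(1\pm c)/2$ and $(1\pm s)/2$, where $c\ge s\ge0$ and $c^2+s^2=1$. Lemma 1 gives
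$$\gamma(0,I)=\max\Big\{\frac12+\frac{3c+s}8\Big\}=\frac12+\frac{\sqrt{10}}8<0.9 .$$
Vertex enumeration therefore succeeds on this system, while the relaxation of [1] fails.

### B. Dependence on the accuracy

Gap-ETH [15] asserts that, for some $\eta,c_0>0$, no algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\eta)m$ clauses can be satisfied. Below, $S$ is the length of the input, including the sample.

**Theorem 10.** Fix a rational $r\in(0,2)$. There is $c>0$ such that the following hold for each of $\gamma(0,I)$ and $\gamma^\star$, already for integer $A_i$ and $B_i=0$.

(a) Approximation within a factor $1+c/\sqrt n$ is NP-hard.

(b) Under Gap-ETH, for every $\delta\in(0,c)$, approximation within a factor $1+\delta$ is impossible in time $O\big(S^{\,c\delta^{-2}/\log(1/\delta)}\big)$.

*Proof.* See Appendix A. ∎

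Part (b) matches the exponent of Theorem 6 up to a factor $O(\log^3(1/\delta))$ at fixed $r$. It is a conditional bound on running time, and not an unconditional bound on LMI size.

### C. Comparison with neighboring problems

Two features of the problem matter. The first is (8a), which fails for the ambiguity sets of average value-at-risk. The second is the common Lyapunov matrix. Without it, the relevant rate is
$$\gamma^\circ=\inf_K\max_{\mu\in\mathcal A_r}\rho\Big(\sum_i\mu_i\bar A_i\otimes\bar A_i\Big).$$
By the spectral criterion for mean-square stability [16], the condition $\gamma^\circ<1$ is linear distributionally robust stabilizability as defined in [1]. Exact stability tests over general matrix polytopes are known to be NP-hard [17]; part (b) below also excludes approximation.

**Proposition 11.**

(a) For $\mathcal A=\{\mu\in\Delta_k:\mu\le2\hat p\}$, there is $\delta_0>0$ such that approximating $\gamma(0,I)$ within a factor $1+\delta_0$ is NP-hard.

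(b) For every fixed rational $r\in(0,2)$, approximating $\gamma^\circ$ within any constant factor is NP-hard.

*Proof.* See Appendix B. ∎

## VI. Conclusion

The common quadratic Lyapunov condition over an $\ell_1$ ball can be imposed to any fixed accuracy in rate by an LMI of polynomial size. Under Gap-ETH, the dependence on the accuracy at a fixed rational radius is nearly optimal. The constants in the construction are large, so its present value is theoretical. The much smaller relaxation of [1] is within a factor $4/3$ of the exact condition, and within $1+r/2$ as the radius shrinks.

It remains open whether polynomial size is attainable for Wasserstein balls or for the superlinear divergence $\phi(s)=s\log s-s+1$, and what the best joint dependence on radius and accuracy is.

## References

[1] M. Schuurmans, P. Sopasakis, and P. Patrinos, "Safe learning-based control of stochastic jump linear systems: a distributionally robust approach," arXiv:1903.10040, 2019.

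[2] P. Sopasakis, D. Herceg, A. Bemporad, and P. Patrinos, "Risk-averse model predictive control," *Automatica*, 2019.

[3] M. Schuurmans and P. Patrinos, "A general framework for learning-based distributionally robust MPC of Markov jump systems," *IEEE Trans. Autom. Control*, 2023.

[4] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.*, 2002.

[5] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, 2006.

[6] F. Brandão, M. Christandl, and J. Yard, "A quasipolynomial-time algorithm for the quantum separability problem," *STOC*, 2011.

[7] F. Brandão and A. W. Harrow, "Estimating operator norms using covering nets," arXiv:1509.05065, 2015.

[8] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, 1999.

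[9] S. Gharibian, *Approximation, Proof Systems, and Correlations in a Quantum World*, Ph.D. thesis, arXiv:1301.2632.

[10] A. Garg, Y. T. Lee, Z. Song, and N. Srivastava, "A matrix expander Chernoff bound," *STOC*, 2018; arXiv:1704.03864.

[11] R. Jiang and Y. Guan, "Risk-averse two-stage stochastic program with distributional ambiguity," *Oper. Res.*, 2018.

[12] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.

[13] G. Bayraksan and D. K. Love, "Data-driven stochastic programming using phi-divergences," *INFORMS TutORials in Operations Research*, 2015.

[14] J. W. Helton, I. Klep, S. McCullough, and M. Schweighofer, "Dilations, linear matrix inequalities, the matrix cube problem and beta distributions," *Mem. Amer. Math. Soc.*, 2019.

[15] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

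[16] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*, Springer, 2005.

[17] L. Gurvits and A. Olshevsky, "On the NP-hardness of checking matrix polytope stability and continuous-time switching stability," *IEEE Trans. Autom. Control*, 2009.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[19] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

[20] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[21] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

## Appendix

### A. Proof of Theorem 10

We reduce from not-all-equal 3-satisfiability, with repeated literals allowed. We use the following consequence of the PCP theorem [18] and the standard linear-size clause and occurrence reductions [19]. There are an integer $D$ and a rational $\eta>0$ such that, for formulas with $m$ clauses in which every variable occurs between 1 and $D$ times, it is NP-hard to distinguish two cases:

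- all clauses can be satisfied;
- at most $(1-\eta)m$ clauses can be satisfied.

Under Gap-ETH, this cannot be done in time $O(2^{c_0m})$ for some $c_0>0$.

Fix a block length $q\le m$. Adding fewer than $q$ clauses on fresh variables and halving $\eta$, we may assume that $m=tq$. The number $n_0$ of variables satisfies $3m/D\le n_0\le3m$.

*Step 1: encoding the formula.* For an assignment $z\in\{\pm1\}^{n_0}$, let $a(z)\in\mathbb Z^{3m}$ list, for each clause, the differences $l_1-l_2$, $l_2-l_3$, $l_3-l_1$ of its literal values. This map is linear:
$$a(z)=\sum_uz_ua_u,\qquad a_u\in\mathbb Z^{3m},\qquad\|a_u\|_1\le2D.$$
A clause contributes 8 to $\|a(z)\|^2$ if it is satisfied, and 0 otherwise.

Split the clauses into $t$ blocks of $q$. Let $a^{(j)}$ be the part of a vector $a$ in block $j$, and let $\operatorname{sat}_j(z)$ count the satisfied clauses in that block. On $(\mathbb R^{3q+1})^{\otimes t}$, which has dimension $n_1=(3q+1)^t$, define
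$$X(a)=\sum_{j=1}^tI^{\otimes(j-1)}\otimes\begin{bmatrix}0&a^{(j)\top}\\a^{(j)}&0\end{bmatrix}\otimes I^{\otimes(t-j)}.$$
The summands act on different tensor factors, so
$$\lambda_{\max}X(a(z))=\sum_j\sqrt{8\operatorname{sat}_j(z)}.\tag{16}$$
Moreover, $X(a_u)$ is an integer matrix with zero diagonal and absolute row sums at most $2D$.

*Step 2: a fixed Lyapunov matrix.* Define
$$V_{u,\pm}=2DI\pm X(a_u),\qquad V_{\rm hi}=4DI,\qquad V_{\rm lo}=0.$$
These integer matrices are diagonally dominant. Each is therefore a sum of at most $4Dn_1$ matrices $gg^\top$, where $g$ is a coordinate vector or the sum or difference of two. Let $n_2$ be the least power of two with $n_2\ge4Dn_1$. Using the vectors $g$ as rows and padding with zeros, we obtain integer $n_2\times n_2$ matrices $G_i$ with $G_i^\top G_i=V_i\oplus0$. Take $A_i=G_i$.

Put $\epsilon'=\min\{\epsilon,1-\epsilon\}$ and give each mode $(u,\pm)$ the empirical weight $\epsilon'/n_0$. Give the remaining weight $|1-2\epsilon|$ to mode $\rm hi$ if $\epsilon\le1/2$, and to mode $\rm lo$ otherwise.

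For a unit vector $x\in\mathbb R^{n_1}$, the values $v_{u,\pm}(x)$ lie in $[0,4D]$ and are symmetric about $2D$. In Lemma 1, the retained mass $1-\epsilon$ thus consists of the larger member of each pair and any mass on $\rm hi$. Hence
$$\sigma_{\mathcal A_r}(v(x))=(4-2\epsilon')D+\frac{\epsilon'}{n_0}\sum_u|x^\top X(a_u)x|.$$
Maximizing over $x$ and using (16), we obtain
$$\lambda:=\gamma(0,I)=(4-2\epsilon')D+\frac{\epsilon'}{n_0}\max_z\sum_j\sqrt{8\operatorname{sat}_j(z)}.$$

For a satisfiable formula, the last term equals
$$\Gamma=\frac{\epsilon'm}{n_0}\sqrt{8/q}\ \ge\ \frac{\epsilon'}3\sqrt{8/q}.$$
In the other case it is at most $\sqrt{1-\eta}\,\Gamma$, by concavity. Since $\lambda\le4D$, the two cases are separated by a factor of at least $1+c_1/\sqrt q$, where $c_1>0$ depends only on $r$.

*Step 3: a free Lyapunov matrix.* Let $\mathcal O$ consist of the $n_2^2$ tensor products of $\log_2n_2$ factors from
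$$I_2,\qquad\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
These are the real Pauli matrices. They are orthogonal and satisfy $O^\top=\pm O$. For every matrix $Q$, the average of $O^\top QO$ over $\mathcal O$ is $(\operatorname{tr}Q/n_2)I$, as one checks for a single factor and extends by linearity.

Define a new system on $\mathbb R^{n_2}\times\mathbb R^{n_2}$ with modes
$$A_{i,O}(x,y)=(OG_iy,0),\qquad A_O(x,y)=(0,Ox),$$
whose empirical weights are $\hat p_i/|\mathcal O|$ and 0, respectively. We claim that this system has
$$\gamma^\star=\sqrt{\epsilon\lambda}.\tag{17}$$

For the upper bound, take $P=\operatorname{diag}(I,\sqrt{\lambda/\epsilon}\,I)$. Every distribution in the new ball gives the modes $A_O$ a total mass of at most $\epsilon$. Merging $(i,O)$ into $i$, and each $O$ into $\rm hi$, maps the new ball into the old one. The averaged Lyapunov matrix is therefore at most $\operatorname{diag}(\sqrt{\epsilon\lambda}\,I,\lambda I)=\sqrt{\epsilon\lambda}\,P$.

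For the lower bound, let $P\succ0$ have rate $\gamma$ and diagonal blocks $P_1,P_2$, and put $b=\operatorname{tr}P_1/n_2>0$. Placing mass $\epsilon$ on $A_O$ and testing on vectors $(x,0)$ gives $\epsilon P_2\preceq\gamma\,OP_1O^\top$. Averaging over $O$ gives
$$\epsilon P_2\preceq\gamma bI.$$
Next, spread any distribution $\mu$ in the old ball uniformly over $O$, and test on vectors $(0,y)$. This gives
$$b\sum_i\mu_iG_i^\top G_i\preceq\gamma P_2.$$
Together these imply $\epsilon\lambda\le\gamma^2$, which proves (17). The gap for $\gamma^\star$ is thus at least $1+c_2/\sqrt q$, for some $c_2\in(0,c_1]$ depending only on $r$.

*Step 4: parameters.* Both systems, together with samples realizing their weights, can be written down in time $(mn_1)^{O(1)}$.

For (a), take $q=m$. Then $n_1=3m+1$ and $n\ge q$, so the reduction is polynomial and has the required gap.

For (b), take $q=\lfloor c_2^2/(4\delta^2)\rfloor$, so that the gap exceeds $1+\delta$. The construction time and the input length are then
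$$m^{O(1)}\,2^{O(m\delta^2\log(1/\delta))}.$$
An algorithm as in (b) would decide the gap problem in time $\operatorname{poly}(m)\,2^{O(cm)}$. For small enough $c$, this contradicts Gap-ETH. ∎

### B. Proof of Proposition 11

(a) Use the vectors $a_u$ above with a single block, so that $X(a)=e_0a^\top+ae_0^\top$ on $\mathbb Re_0\oplus\mathbb R^{3m}$. Take equally weighted modes
$$A_{u,\pm}=I\pm\vartheta\,e_0a_u^\top,\qquad\vartheta=\frac{\eta\lfloor\sqrt m\rfloor}{8D}.$$
Then $A_{u,\pm}^\top A_{u,\pm}=I\pm\vartheta X(a_u)+\vartheta^2a_ua_u^\top$, and the ambiguity set allows a weight of at most $1/n_0$ per mode.

The matrix with columns $a_u$ has absolute column sums at most $2D$ and absolute row sums at most 2. Hence $\|\sum_ua_ua_u^\top\|\le4D$. If $m^\star$ is the largest number of simultaneously satisfiable clauses, (16) gives
$$0\le\gamma(0,I)-\Big(1+\frac\vartheta{n_0}\sqrt{8m^\star}\Big)\le\frac{8D\vartheta^2}{n_0}.$$
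The two cases therefore differ by at least $(\sqrt2-1)\eta\vartheta\sqrt m/n_0$. Since $n_0=\Theta(m)$, this is bounded below by a positive constant, while $\gamma(0,I)=O(1)$.

(b) A label cover instance is a biregular bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$ with a map $\pi_e$ on labels for each edge $e=(u,v)$. Labels $a$ at $u$ and $b$ at $v$ satisfy $e$ if $b=\pi_e(a)$. Let $\mathrm{val}$ be the largest fraction of edges satisfied by a labeling. For every $\zeta>0$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\zeta$, with label sets of constant size [18], [20], [21].

Order the edges cyclically and introduce orthonormal basis vectors $f_e$ and $f_{e,b}$. Define the modes as follows:

- mode $(u,a)$ maps $f_e$ to $f_{e,\pi_e(a)}$ for each edge $e$ at $u$;
- mode $(v,b)$ maps $f_{e,b}$ to $f_{e+1}$ for each edge $e$ at $v$.

All other basis vectors are mapped to zero, and all input matrices vanish. Add a zero mode that carries all the empirical mass. The ball then allows arbitrary weights of total mass at most $\epsilon$ on the other modes.

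The modes are partial permutation matrices, so the positive map $Q\mapsto\sum_i\mu_iA_iQA_i^\top$ acts on diagonal matrices as $\sum_i\mu_iA_i$ acts on vectors. The spectral radius of a positive map is the growth rate of its iterates at $I$, so the two spectral radii agree. Following one full cycle shows that their common value $\rho$ satisfies
$$\rho^{2|\mathcal E|}=\prod_{e=(u,v)}\ \sum_a\mu_{u,a}\,\mu_{v,\pi_e(a)}.$$

Let $m_y$ be the total weight at vertex $y$. If some $m_y$ vanishes, then $\rho=0$. Otherwise, label the vertices independently according to their normalized weights, and let $s_e$ be the probability that $e$ is satisfied. The factor for $e$ is then $m_um_vs_e$. Applying the arithmetic–geometric mean inequality to each of the three products, and using biregularity, gives
$$\rho^2\le\frac{\sum_um_u}{|\mathcal U|}\cdot\frac{\sum_vm_v}{|\mathcal V|}\cdot\mathrm{val}\le\frac{\epsilon^2\,\mathrm{val}}{4|\mathcal U||\mathcal V|}.$$
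If $\mathrm{val}=1$, equality is attained by spreading mass $\epsilon/2$ uniformly over each side of a satisfying labeling. The values of $\gamma^\circ$ in the two cases thus differ by a factor of at least $\zeta^{-1/2}$, and $\zeta$ is arbitrary. ∎
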